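# Heaviside Set Constrained Optimization: Local Minimizers, Binary Trees and Betti Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Heaviside set constraint allows at most $s$ of $m$ linear inequalities to be violated. Since the budget $s$ is tuned in practice, we ask how the local minimizers for different budgets are related. We count them by the number of violated constraints and the number of nonzero multipliers. For a strictly convex objective, a consistent system and the usual rank condition, the possible tables of counts are exactly those that count the leaves of a binary tree by left and right turns. A sharp lower bound then shows that well-conditioned support vector machines cannot avoid having many local minimizers. We also show that the local minimizers for smaller budgets are the saddle points for budget $s$. This yields the exact maximum of every Betti number of the feasible region, independent of $m$ and valid for nonlinear convex constraints. Finally, lowering the budget one unit at a time finds an exact local minimizer by solving $O(m^2)$ convex programs.

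## 1 Introduction

The subject of this paper is the Heaviside set constrained optimization problem of Zhou, Pan and Xiu [15]:
$$\min_{x\in\mathbb R^n} f(x),\qquad \text{s.t. } \|(Ax-b)_+\|_0\le s, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\|z_+\|_0$ counts the positive entries of $z$. We call $s$ the *budget*.

For convex $f$ and under a rank condition, it is shown in [15] that the local minimizers are the KKT points, and that each is $\tau$-stationary for small $\tau$. The solver NHST developed there lowers $s$ as it runs, so it passes through a whole family of problems (1.1). This suggests the following question.

*How many local minimizers does (1.1) have, and how are those for different budgets related?*

### 1.1 Background

**Example 1.1: Support vector machine (SVM).** In [15], $f(x)=\|Dx\|^2$ with $D$ diagonal, $b=-\mathbf 1$, and the rows of $A$ are signed samples. A local minimizer has two natural parameters: the number of samples that it gives up, and the number of its support vectors. The second varies from one local minimizer to another.

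**Example 1.2: Levels of arrangements.** For a linear objective and a consistent system in general position, Clarkson [7] proved that at most $\binom{n+s-1}{s}$ local minima violate exactly $s$ constraints. Matoušek [12] bounded and enumerated such points for nondegenerate LP-type problems of fixed dimension. Gärtner and Welzl [9] obtained exact counts when all bases have the same size. These results do not say which counts can occur when the size varies, as it does in Example 1.1.

On the topological side, Morse theories in which one point attaches several cells are known for sparsity constraints (Lämmel and Shikhman [11]) and for the $k$-nearest-neighbour distance (Reani and Bobrowski [13]). We also use two classical ideas: Wegner's sweep of a family of convex sets [14], and the application of set-pair inequalities to such sweeps by Alon and Kalai [1].

### 1.2 Contributions

To our knowledge, the first three results below are new.

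1) We characterize the tables that count the local minimizers of all budgets for consistent systems: they are the leaf tables of binary trees (Theorem 3.1). Each table occurs in the smallest possible dimension with $f=\|x\|^2$. This replaces Clarkson's bound by a necessary and sufficient condition (Corollary 3.1).

2) We prove a sharp lower bound on the number of local minimizers, which also covers inconsistent systems (Theorem 3.2). For an SVM it depends only on $m$, $s$ and a condition number (Corollary 3.2).

3) We show that the local minimizers for budget $s-i$ act as saddle points of index $i$ for budget $s$ (Theorem 4.1). Together with 1), this gives the exact maximum of each Betti number of the feasible region, for all $n$ and $s$ (Theorem 4.2).

4) We observe that an exchange argument from [12] finds an exact local minimizer in polynomial time when $f$ is a strictly convex quadratic and $A$ has full row rank. Without a rank condition the task is NP-hard (Theorem 5.1).

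### 1.3 Organization

Section 2 encodes the local minimizers of all budgets as a list of pairs of sets. Section 3 counts them, and Section 4 treats the topology of the feasible region. Section 5 presents the method, and Section 6 concludes. One construction is deferred to the Appendix.

### 1.4 Notation

Let $\mathbb N_m=\{1,\dots,m\}$. For $T\subseteq\mathbb N_m$, we write $\overline T$ for its complement, $\mathbf 1_T$ for its indicator vector and $A_T$ for the corresponding rows of $A$. Put
$$V(x)=\{i:(Ax-b)_i>0\},\qquad J(x)=\{i:(Ax-b)_i=0\},\qquad \mathcal F_s=\{x:|V(x)|\le s\}.$$
We allow any $m,n$ and $0\le s\le m$. The system is *consistent* if $\mathcal F_0\neq\emptyset$.

A finite family of sets, ordered by inclusion, is identified with its order complex, whose simplices are its chains. Betti numbers $\beta_i$ and reduced Betti numbers $\tilde\beta_i$ are taken over a fixed field.

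## 2 Properties of Critical Points

### 2.1 Critical points and local minimizers

Discarding the constraints in $T\subseteq\mathbb N_m$ leaves the program
$$\min f(x),\qquad\text{s.t. } A_{\overline T}\,x\le b_{\overline T}. \tag{2.1}$$
We call $T$ *admissible* if (2.1) is feasible, and then denote its solution by $x_T$. The points $x_T$ are the *critical points*.

**Assumption 2.1.** The function $f$ is continuously differentiable, strictly convex and coercive. At each critical point $x$, the matrix $A_{J(x)}$ has full row rank.

The rank condition is the one used in [15]. It holds for generic $b$. If $A$ has full row rank, it holds for every $b$, and the system is then consistent.

At a critical point $x$ there is a unique $\lambda$ supported on $J(x)$ with $\nabla f(x)+A^\top\lambda=0$, and $\lambda\ge0$. Let $B(x)=\operatorname{supp}(\lambda)$. The *type* of $x$ is $(|V(x)|,|B(x)|)$. Note that $|B(x)|\le n$.

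**Proposition 2.1.** *Let Assumption 2.1 hold and let $x$ be a critical point.*

a) *$x_T=x$ if and only if $V(x)\subseteq T\subseteq\overline{B(x)}$.*

b) *If $x'\neq x$ and $f(x')\le f(x)$, then $V(x')\cap B(x)\ne\emptyset$.*

c) *The local minimizers of (1.1) are the critical points that violate exactly $s$ constraints, together with the unconstrained minimizer if it violates fewer.*

**Proof.** a) The first inclusion says that $x$ is feasible for (2.1). Since $\lambda$ is unique, the second then says that $x$ satisfies the KKT conditions of (2.1).

b) Otherwise $x'$ is feasible for (2.1) with $T=\overline{B(x)}$, whose unique solution is $x$.

c) A local minimizer $x$ solves (2.1) with $T=V(x)$, so it is critical. Suppose that $|V(x)|<s$ and $i\in B(x)$. By a), $x$ does not solve (2.1) with $T=V(x)\cup\{i\}$. Hence $f$ decreases along the segment from $x$ to $x_T$, which lies in $\mathcal F_s$, a contradiction. So $|V(x)|<s$ forces $\nabla f(x)=0$.

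Conversely, let $x$ be critical with $|V(x)|=s$. All nearby points violate the constraints in $V(x)$, so those in $\mathcal F_s$ are feasible for (2.1) with $T=V(x)$. Thus $x$ is a local minimizer. The claim for the unconstrained minimizer is clear. ∎

Part c) restates [15, Theorem 3.2] in our terms.

**Remark 2.1.** Each index may also stand for a block of rows that are discarded together. Then $V(x)$ consists of the blocks with a violated row, and $B(x)$ of the blocks with a nonzero multiplier. Parts a) and b) and the bound $|B(x)|\le n$ hold with the same proofs.

### 2.2 Lists

**Definition 2.1.** Consider pairs $(V_1,B_1),\dots,(V_N,B_N)$ of disjoint subsets of $\mathbb N_m$, and the intervals $\mathcal I_t=\{T:V_t\subseteq T\subseteq\overline{B_t}\}$. The pairs form a *list* if

- (L1) $V_u\cap B_t\ne\emptyset$ whenever $u<t$;
- (L2) $\mathcal I_1\cup\dots\cup\mathcal I_N$ is closed under taking supersets.

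The list is *complete* if the intervals cover all subsets of $\mathbb N_m$.

By (L1), the intervals are disjoint. Together with (L2), it also gives
$$T\supseteq V_t\ \Longrightarrow\ T\in\mathcal I_u\text{ for some }u\le t,\text{ with }u<t\text{ exactly when }T\cap B_t\ne\emptyset. \tag{2.2}$$

By Proposition 2.1, the pairs $(V(x),B(x))$ of the critical points, in order of nondecreasing $f(x)$, form a list. Its intervals cover the admissible sets, so it is complete exactly when the system is consistent. Such interval partitions are familiar from the theory of violator spaces [5]. For (1.1) there is also a converse.

**Proposition 2.2.** *Every complete list on $\mathbb N_m$ arises from $A=I_m$, $b=0$ and a smooth strongly convex $f$.*

**Proof.** Put $y^t=\mathbf 1_{V_t}$, $M=(m+1)N$ and
$$\varphi_t(y)=(m+1)t-M\langle\mathbf 1_{B_t},y\rangle+\|y-y^t\|^2 .$$
Then $\varphi_t(y^t)=(m+1)t$. For $u<t$ we have $\varphi_u(y^t)\le(m+1)u+m$, and for $u>t$ condition (L1) gives $\varphi_u(y^t)\le m$. So the strongly convex function $\max_u\varphi_u$ equals $\varphi_t$ near $y^t$.

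Let $f$ be its convolution with a smooth even probability density of small support. Near each $y^t$ this only adds a fixed constant, so $\nabla f(y^t)=-M\mathbf 1_{B_t}$. Hence $y^t$ solves (2.1) for every $T\in\mathcal I_t$, with multiplier $M\mathbf 1_{B_t}$. By completeness there are no other critical points. ∎

## 3 Counting Local Minimizers

Let $h_{s,j}$ be the number of critical points of type $(s,j)$, or of pairs of these sizes in a list. We call $(h_{s,j})$ the *table* and put $h_s=\sum_jh_{s,j}$. Thus $h_s$ counts the local minimizers of (1.1) that use the whole budget, and there is at most one other.

### 3.1 Binary trees

A *binary tree* is a finite rooted tree in which each inner node has a left and a right child. A node has *type* $(s,j)$ if the path from the root to it turns left $s$ times and right $j$ times. We need the following theorem of Frankl.

**Lemma 3.1** ([8]). *If $N$ pairs of disjoint finite sets satisfy (L1), $|V_t|\le s$ and $|B_t|\le j$, then $N\le\binom{s+j}{s}$.*

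**Theorem 3.1** (Tables and trees). *Let $(h_{s,j})$ be a finitely supported array of nonnegative integers, and let $p(X,Y)=\sum h_{s,j}X^sY^j$. The following are equivalent.*

a) *The array is the table of a consistent problem satisfying Assumption 2.1.*

b) *$p=1+(X+Y-1)q$ for a polynomial $q=\sum q_{s,j}X^sY^j$ with nonnegative integer coefficients.*

c) *Some binary tree has exactly $h_{s,j}$ leaves of type $(s,j)$, for all $s$ and $j$.*

*Such a table occurs in $\mathbb R^n$ if and only if $h_{s,j}=0$ for $j>n$, and one can then take $f=\|x\|^2$. It occurs with $m$ constraints if and only if $h_{s,j}=0$ for $s+j>m$, and one can then take $A=I_m$.*

**Proof.** a) ⇒ b). We use only that the critical points form a complete list. Put each index into $T$ independently with probability $z$. Then $T\in\mathcal I_t$ with probability $z^{|V_t|}(1-z)^{|B_t|}$, so $p(z,1-z)=1$. This is the sampling identity behind [7, 9].

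Consequently $q=(1-p)/(1-X-Y)$ is a polynomial. Expanding it as a power series gives
$$q_{s,j}=\binom{s+j}{s}-\sum_{v\le s,\ k\le j}h_{v,k}\binom{s-v+j-k}{s-v}. \tag{3.1}$$

Fix $(s,j)$ and keep only the pairs of sizes $(v,k)$ with $v\le s$ and $k\le j$. For each such pair take a set $Z_t$ of $s-v+j-k$ new elements. Replace the pair by all pairs
$$\big(V_t\cup W,\ B_t\cup(Z_t\setminus W)\big),\qquad W\subseteq Z_t,\quad |W|=s-v,$$
listed consecutively. Distinct sets $W,W'$ of equal size satisfy $W\cap(Z_t\setminus W')\ne\emptyset$, so (L1) still holds. The number of new pairs is the sum in (3.1). Lemma 3.1 therefore gives $q_{s,j}\ge0$.

b) ⇒ c). Set $q_{-1,0}=1$, and let all other entries with a negative index be zero. Comparing coefficients in b) gives
$$h_{s,j}+q_{s,j}=q_{s-1,j}+q_{s,j-1}\qquad(s,j\ge0). \tag{3.2}$$
Grow a tree one depth at a time. By induction, the right side of (3.2) is the number of nodes of type $(s,j)$. Make $h_{s,j}$ of them leaves and give the other $q_{s,j}$ two children each. The process stops because $q$ is a polynomial.

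c) ⇒ a). Let the tree have depth at most $m$. For each leaf, let $V$ and $B$ be the sets of steps at which its path turns left and right, respectively. Order the leaves from left to right. The step at which two paths separate proves (L1). Turning left at the steps in $T$, and right otherwise, leads to a leaf whose interval contains $T$. So the list is complete, and Proposition 2.2 applies.

This also proves sufficiency in the last assertion of the theorem. The realization in $\mathbb R^n$ with $f=\|x\|^2$ is given in the Appendix. The two support conditions are necessary because $|B(x)|\le n$ and $V(x)\cap B(x)=\emptyset$. ∎

The sampling identity alone is not sufficient. The polynomial $X^3+3XY+Y^3$ equals $1$ on $X+Y=1$, but it has $q_{1,1}=-1$.

The tree also need not come from branching on constraints. Consider the complete list
$$(\{1,2\},\emptyset),\quad(\{2,3\},\{1\}),\quad(\{3\},\{2\}),\quad(\{1\},\{2,3\}),\quad(\emptyset,\{1,3\}).$$
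No index belongs to every $V_t\cup B_t$, so no constraint can serve as a root. Nevertheless, its table is that of the tree with leaves LL, LRL, LRR, RL and RR.

### 3.2 The count for each budget

Since $q_{s,j}$ counts the inner nodes of type $(s,j)$, a consistent problem in $\mathbb R^n$ satisfies
$$q_{s,j}\le\binom{s+j}{j},\qquad q_{s,j}=0\ \text{ for } j\ge n,\qquad h_s=\sum_{j<n}q_{s-1,j}. \tag{3.3}$$
The last identity is (3.2) summed over $j$. These relations give Clarkson's bound $h_s\le\binom{n+s-1}{s}$. The exact condition is as follows.

**Corollary 3.1.** *Let $h_0=1,h_1,h_2,\dots$ be a finitely supported sequence of nonnegative integers. For $0\le j<n$ define*
$$E_0(j)=1,\qquad E_{s+1}(j)=\min\{h_{s+1},\,E_s(0)+\dots+E_s(j)\}.$$
*The sequence arises from a consistent problem in $\mathbb R^n$ satisfying Assumption 2.1 if and only if $E_s(n-1)=h_s$ for all $s$.*

**Proof.** Given a problem, put $Q_s(j)=\sum_{k\le j}q_{s-1,k}$. Summing (3.2) gives $q_{s,j}\le Q_s(j)$, and (3.3) gives $Q_s(j)\le Q_s(n-1)=h_s$. By induction $Q_s\le E_s$, so $E_s(n-1)=h_s$.

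Conversely, put $E_s(-1)=0$. Define $q_{s,j}=E_{s+1}(j)-E_{s+1}(j-1)$ for $j<n$, and $q_{s,j}=0$ for $j\ge n$. For $j<n$ we have $0\le q_{s,j}\le E_s(j)$.

If $q_{s,j}>0$, then $E_{s+1}(j-1)<h_{s+1}$, so $q_{s,j-1}=E_s(j-1)$. The right side of (3.2) then equals $E_s(j)\ge q_{s,j}$. Hence (3.2) defines a nonnegative table. Its row sums are $E_s(n-1)=h_s$, and it vanishes for $j>n$. Now apply Theorem 3.1. ∎

In particular, every finite sequence of positive integers starting with $1$ occurs once $n\ge\max_sh_s$. So the count can rise and fall arbitrarily as $s$ is tuned. However, it can be small only if some local minimizer for a smaller budget has few nonzero multipliers.

**Theorem 3.2** (Lower bound). *Let Assumption 2.1 hold, let $s_0$ be the least budget for which (1.1) is feasible, and let $s\ge s_0$. Suppose that $|B(x)|\ge r\ge1$ for every critical point with $|V(x)|<s$. Then*
$$h_s\ \ge\ \binom{r+s-s_0-1}{s-s_0}.$$
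*The bound is attained for all $r$, $s_0$ and $s$.*

**Proof.** Choose nonzero linear forms $\ell_1,\dots,\ell_m$ in $r$ variables, any $r$ of which are linearly independent. Let $\pi_t=\prod_{i\in V_t}\ell_i$. Let $I_t$ be the ideal generated by $\pi_1,\dots,\pi_t$, and let $d_t$ be the dimension of its homogeneous part of degree $s$, with $d_0=0$.

For $i\in B_t$, (2.2) shows that $V_t\cup\{i\}$ contains some $V_u$ with $u<t$. Hence $\ell_i\pi_t\in I_{t-1}$. There are three cases.

- If $|V_t|<s$, these $\ell_i$ span all linear forms, so $d_t=d_{t-1}$.
- If $|V_t|>s$, then $d_t=d_{t-1}$ by degree.
- If $|V_t|=s$, then $d_t\le d_{t-1}+1$.

Thus $h_s\ge d_N$. Some $V_t$ has size $s_0$, and multiplication by $\pi_t$ embeds all forms of degree $s-s_0$ in $I_N$. This gives the bound.

For equality with $s_0=0$, apply Theorem 3.1 to the tree whose paths stop at their $r$th right turn or their $(s+1)$st left turn. For general $s_0$, take this example with $s-s_0$ in place of $s$ and append $s_0$ constraints $0\le-1$. ∎

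**Corollary 3.2.** *In Example 1.1, let $D$ be nonsingular and let $A$ have full row rank. Let $\kappa$ be the condition number of $G=AD^{-2}A^\top$. Then (1.1) has at least*
$$\binom{\lceil(m-s+1)/\kappa\rceil+s-1}{s}$$
*local minimizers.*

**Proof.** Let $x$ be critical of type $(v,j)$ with multiplier $2\mu$, so that $x=-D^{-2}A^\top\mu$. Then
$$f(x)=\mu^\top G\mu=\langle\mathbf 1,\mu\rangle\le\sqrt j\,\|\mu\|\le\sqrt{jf(x)/\sigma_{\min}(G)} .$$
Hence $f(x)\le j/\sigma_{\min}(G)$. Each satisfied constraint has $(Ax)_i\le-1$, so
$$m-v\le\|Ax\|^2\le\|G\|f(x)\le\kappa j.$$
Apply Theorem 3.2 with $s_0=0$. ∎

For $\kappa=1$ the bound is the exact value $\binom ms$. For bounded $\kappa$ and the budget $s=\lceil0.05m\rceil$ mentioned in [15], it is exponential in $m$. By [15, Theorems 3.3 and 4.2], each of these points attracts the fixed-budget Newton method locally when $\tau$ is small.

## 4 Topology of the Feasible Region

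### 4.1 Saddle points

We use the nerve theorem in two forms [3, 4]. A finite union of closed convex sets is homotopy equivalent to its nerve. The same holds for a finite union of subcomplexes whose nonempty intersections are contractible.

**Lemma 4.1.** *Let $K,C_1,\dots,C_m\subseteq\mathbb R^n$ be closed and convex, and put $K_T=K\cap\bigcap_{i\notin T}C_i$. Then $\bigcup_{|T|\le s}K_T$ is homotopy equivalent to $P=\{T:|T|\le s,\ K_T\ne\emptyset\}$.*

**Proof.** Cover $P$ by the cones $\{T'\in P:T'\subseteq T\}$, for $T\in P$. The cones of $T_1,\dots,T_k$ meet exactly when $T_1\cap\dots\cap T_k\in P$, and their intersection is then a cone. The sets $K_{T_1},\dots,K_{T_k}$ meet under the same condition. So the two covers have the same nerve. ∎

Given a list and a budget $s$, put
$$P_t=\{T\in\mathcal I_1\cup\dots\cup\mathcal I_t:\ |T|\le s\}.$$

**Lemma 4.2.** *There are CW complexes $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_N$ with $X_t\simeq P_t$. If $(|V_t|,|B_t|)=(v,j)$, then $X_t$ arises from $X_{t-1}$ by attaching*

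- *nothing, if $v>s$;*
- *one point, if $v\le s$ and $j=0$;*
- *$\binom{j-1}{s-v}$ cells of dimension $s-v$, if $v\le s$ and $j\ge1$.*

**Proof.** If $v>s$, then $P_t=P_{t-1}$. Otherwise let $C=\{T\supseteq V_t:|T|\le s\}$, which is a cone contained in $P_t$ by (2.2). A chain of $P_t$ lies in $P_{t-1}$ if its least element does, and lies in $C$ otherwise. So $P_t=P_{t-1}\cup C$ as complexes. Again by (2.2), their intersection is
$$L=\{T\in C:T\cap B_t\ne\emptyset\}.$$

If $j=0$ or $v=s$, then $L$ is empty, and $C$ is a new contractible component.

Otherwise consider the map $T\mapsto V_t\cup(T\cap B_t)$ on $L$. It preserves order, fixes its image, and sends each $T$ to a subset of $T$. Hence $L$ is homotopy equivalent to this image [4], which is isomorphic to the family of nonempty subsets of $B_t$ of size at most $s-v$. That family is the $(s-v-1)$-skeleton of a simplex with $j$ vertices. It is therefore homotopy equivalent to a wedge of $\binom{j-1}{s-v}$ spheres of dimension $s-v-1$.

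Since $C$ is contractible, $P_t$ is homotopy equivalent to the mapping cone of $L\to P_{t-1}\simeq X_{t-1}$. This attaches one cell for each sphere, and the attaching maps can be taken cellular. ∎

**Theorem 4.1** (Saddle points and smaller budgets). *Let Assumption 2.1 hold and let $\alpha\le\infty$. The set $\{x\in\mathcal F_s:f(x)\le\alpha\}$ is homotopy equivalent to a CW complex whose cells come from the critical points with $f(x)\le\alpha$ and type $(v,j)$, $v\le s$. Such a point contributes $\binom{j-1}{s-v}$ cells of dimension $s-v$ if $j\ge1$, and one $0$-cell if $j=0$.*

**Proof.** Apply Lemma 4.1 to $K=\{f\le\alpha\}$ and the halfspaces $(Ax-b)_i\le0$. Then $P=P_t$, where $t$ is the number of critical points with value at most $\alpha$. Now use Lemma 4.2. ∎

In particular, all $1$-cells come from local minimizers for budget $s-1$. These are the mountain passes between the local minimizers for budget $s$.

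The inner nodes of the tree now acquire a meaning: they count cycles.

**Lemma 4.3.** *For a complete list and any nonempty $X_t$,*
$$\tilde\beta_i(X_t)\le\sum_{j\ge1}\binom{j-1}{i}\,q_{s-1-i,\,j}.$$
*Equality holds if $X_t$ is the $i$-skeleton of $X_N$.*

**Proof.** Let $z_i$ be the dimension of the space of reduced cellular $i$-cycles of $X_N$. Then $\tilde\beta_i(X_t)\le z_i$, with equality for the $i$-skeleton. It remains to compute $z_i$.

The family $P_N$ has the least element $\emptyset$, so $X_N$ is contractible. If it has $c_i$ cells of dimension $i$, exactness of its reduced chain complex gives
$$\sum_ic_i\xi^i=1+(1+\xi)\sum_iz_i\xi^i. \tag{4.1}$$

Define $w(v,j)=0$ for $v>s$. For $v\le s$, put $w(v,0)=1$ and $w(v,j)=\binom{j-1}{s-v}\xi^{s-v}$ for $j\ge1$. By Lemma 4.2, the left side of (4.1) is the sum of $w$ over the leaves of the tree from Theorem 3.1.

The root has weight $1$. Giving children to a node of type $(v,j)$ changes the total weight of the leaves by
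$$w(v+1,j)+w(v,j+1)-w(v,j).$$
This is zero if $j=0$ or $v\ge s$. Otherwise Pascal's rule shows that it equals $(1+\xi)\binom{j-1}{i}\xi^i$ with $i=s-1-v$. Summing over the inner nodes and comparing with (4.1) completes the proof. ∎

### 4.2 Betti numbers

The conclusion of [15] proposes replacing $Ax-b$ by a nonlinear map $c(x)$. Our bound covers that case when the components are convex, and it needs neither a rank condition nor consistency.

**Theorem 4.2** (Maximal Betti numbers). *Let $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be convex, let $K\subseteq\mathbb R^n$ be closed and convex, and let $s<m$. Suppose that*
$$\Omega=\{x\in K:\|(c(x))_+\|_0\le s\}\ne\emptyset .$$

a) *$\tilde\beta_i(\Omega)=0$ for $i\ge\min\{n,s\}$. For $0\le i<\min\{n,s\}$,*
$$\tilde\beta_i(\Omega)\ \le\ \sum_{j=i+1}^{n}\binom{j-1}{i}\binom{s-1-i+j}{j}. \tag{4.2}$$

b) *For all such $n$, $s$ and $i$, equality holds in (4.2) for the feasible region of some problem (1.1).*

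c) *The Betti numbers jointly satisfy*
$$\sum_{i=0}^{n-1}\beta_i(\Omega)\Big/\binom{n-1}{i}\ \le\ \binom{n+s}{n}.$$

**Proof.** We first reduce to linear constraints. Put $C_k=\{x\in K:c_k(x)\le0\}$. Since $s<m$, Lemma 4.1 shows that $\Omega\simeq P$, where $P$ depends only on which nonempty subfamilies of $C_1,\dots,C_m$ intersect.

Choose one point in each nonempty intersection, and let $Z$ be the set of chosen points. The polytopes $\operatorname{conv}(Z\cap C_k)$ have the same intersection pattern. Describe them by blocks of inequalities $A^kx\le b^k$.

By Farkas' lemma, there is an $\eta>0$ such that raising all right sides by at most $2\eta$ creates no new intersection. Raise them by generic amounts in $(0,\eta)$. Dependent rows can be active together only if their right sides satisfy a nontrivial linear equation. So simultaneously active rows are now linearly independent, both in this system and in the lifted system
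$$A^kx-\zeta\mathbf 1\le b^k\quad(k\in\mathbb N_m),\qquad(x,\zeta)\in\mathbb R^{n+1}. \tag{4.3}$$

a) System (4.3) is consistent. Take $f=\|x\|^2+(\zeta+R)^2$ and $\alpha=(R+\eta)^2$, with $R$ so large that the ball $\{f\le\alpha\}$ contains $Z\times\{0\}$. This ball lies in $\{\zeta\le\eta\}$. Hence a nonempty collection of blocks has a solution in the ball exactly when the corresponding sets $C_k$ intersect.

By Remark 2.1 we obtain a complete list with $|B_u|\le n+1$ for all $u$, and $P=P_t$ for some $t$. As in (3.3), we have $q_{v,j}\le\binom{v+j}{j}$, and $q_{v,j}=0$ for $j>n$. Lemma 4.3 now gives a).

b) Identify $\mathbb R^n$ with the hyperplane $\{u\in\mathbb R^{n+1}:u_0+\dots+u_n=s-i\}$. Impose the constraints $u_k\le l$, indexed by the pairs $(k,l)$ with $0\le k\le n$ and $0\le l\le s$. For $a\in\{0,\dots,s+1\}^{n+1}$ put $|a|=\sum_ka_k$ and
$$V_a=\{(k,l):l<a_k\},\qquad B_a=\{(k,a_k):a_k\le s\}.$$

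Order these pairs by nonincreasing $|a|$. If $a$ precedes $a'$, then $a_k>a'_k$ for some $k$, and so $(k,a'_k)\in V_a\cap B_{a'}$. Any set $T$ lies in the interval of the vector $a$ given by $a_k=\min\{l\ge0:(k,l)\notin T\}$. So this is a complete list.

If $|T|\le s$, the constraints outside $T$ reduce to $u\le a$. They have a solution on the hyperplane exactly when $|a|\ge s-i$. Hence $\mathcal F_s\simeq X_t$, where $t$ is the last position with $|a|\ge s-i$.

A pair with $|a|\le s$ has type $(|a|,n+1)$ and attaches cells only in dimension $s-|a|$. Therefore $X_t$ is the $i$-skeleton of $X_N$. By (3.1), $q_{v,j}=\binom{v+j}{j}$ for $v\le s$ and $j\le n$. Lemma 4.3 gives equality in (4.2).

c) Use the unlifted blocks with $f=\|x\|^2$. They give a list with $|B_t|\le n$ and $P_N=P$. By Lemma 3.1, at most $\binom{n+s}{n}$ of its pairs have $|V_t|\le s$. By Lemma 4.2, each such pair attaches at most $\binom{n-1}{i}$ cells, all in one dimension $i\le n-1$. Since $\beta_i$ is at most the number of $i$-cells, c) follows. ∎

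For example, in the plane the feasible region has at most $\binom{s+2}{2}$ components and at most $\binom s2$ holes, however many constraints there are. For fixed $n$ and $s\to\infty$, parts b) and c) show that the largest possible sum of the Betti numbers is
$$(1+o(1))\binom{n-1}{\lfloor(n-1)/2\rfloor}\frac{s^n}{n!}.$$

## 5 Budget Descent Method

Solving (2.1) for an arbitrary $T$ of size $s$ need not give a local minimizer, because $x_T$ may satisfy some discarded constraints. Lowering the budget, as NHST does, avoids this difficulty if it is done one unit at a time.

**Algorithm 1** (Budget descent)

1. Let $x$ be the unconstrained minimizer of $f$, and put $T=V(x)$.
2. While $|T|>s$, choose $i\in T$ minimizing $f(x_{T\setminus\{i\}})$, then set $T:=T\setminus\{i\}$ and $x:=x_T$.
3. Return $x$.

The exchange argument below is due to Matoušek [12], who used it to enumerate bases upward from level zero.

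**Theorem 5.1.**

a) *Let the system be consistent and let Assumption 2.1 hold. Then Algorithm 1 returns a local minimizer of (1.1) after solving at most $1+m(m+1)/2$ convex programs. For rational data and quadratic $f$, it runs in polynomial time.*

b) *Without the rank condition, finding a local minimizer is NP-hard, even if $b=0$ and $f$ is a squared Euclidean distance.*

**Proof.** a) We show that the identity $V(x_T)=T$ is preserved. Let $i$ be the chosen index and $y=x_{T\setminus\{i\}}$. Then $y\ne x_T$, because $x_T$ violates constraint $i$. Since $V(y)\subseteq T$, Proposition 2.1 a) shows that $B(y)$ meets $T$, and hence $i\in B(y)$.

Suppose that some $k\in T\setminus\{i\}$ is not in $V(y)$. Then $T\setminus\{k\}$ contains $V(y)$ and meets $B(y)$. So $y$ is feasible but not optimal for the corresponding program, and $f(x_{T\setminus\{k\}})<f(y)$. This contradicts the choice of $i$.

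The output is therefore a local minimizer by Proposition 2.1 c). Each pass solves $|T|$ programs, and convex quadratic programs can be solved exactly in polynomial time [10].

b) It is NP-hard to decide whether a rational system $Cu\le d$ can be satisfied with at most $s$ violations [2]. Put
$$x=(u,\zeta),\qquad A=[C,\,-d],\qquad b=0,\qquad f(x)=\|u\|^2+(\zeta-1)^2.$$
Then $\mathcal F_s$ is a closed cone, and the answer is yes exactly when it contains a point with $\zeta>0$. In that case the origin is not a local minimizer. On the other hand, a nonzero local minimizer is optimal on its ray, which gives $\zeta=\|x\|^2>0$. So any local minimizer decides the question. ∎

## 6 Conclusion

The problems (1.1) for different budgets share one set of critical points. Each is a local minimizer for one budget and can act as a saddle point for larger ones. For consistent systems, the leaves of a binary tree count these points, and its inner nodes bound the homology of all sublevel sets.

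Two questions remain open. We have not characterized the tables when $m$ and $n<m$ are prescribed together. For inconsistent systems the numbers (3.1) are still nonnegative, by the same proof, but we do not have a sufficient condition.

## References

[1] N. Alon and G. Kalai. A simple proof of the upper bound theorem. *European J. Combin.* 6 (1985), 211–214.

[2] E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoret. Comput. Sci.* 147 (1995), 181–210.

[3] U. Bauer, M. Kerber, F. Roll and A. Rolle. A unified view on the functorial nerve theorem and its variations. *Expo. Math.* 41 (2023).

[4] A. Björner. Topological methods. In *Handbook of Combinatorics*, Elsevier, 1995, 1819–1872.

[5] Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Comput. Geom.* 44 (2011), 70–81.

[6] L. Carter and J. Gill. Conjectures on uniquely decipherable codes. *IEEE Trans. Inform. Theory* 20 (1974), 394–396.

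[7] K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.* 10 (1993), 427–433.

[8] P. Frankl. An extremal problem for two families of sets. *European J. Combin.* 3 (1982), 125–127.

[9] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25 (2001), 569–590.

[10] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20 (1980), 223–228.

[11] S. Lämmel and V. Shikhman. On nondegenerate M-stationary points for sparsity constrained nonlinear optimization. arXiv:1912.04087.

[12] J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.* 14 (1995), 365–384.

[13] Y. Reani and O. Bobrowski. Morse theory for the k-NN distance function. In *Proc. 40th Symposium on Computational Geometry*, 2024.

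[14] G. Wegner. d-collapsing and nerves of families of convex sets. *Arch. Math.* 26 (1975), 317–321.

[15] S. Zhou, L. Pan and N. Xiu. Heaviside set constrained optimization: optimality and Newton method. arXiv:2007.15737.

## Appendix

The equivalence of b) and c) in Theorem 3.1 is the classical criterion for a prefix code with prescribed letter counts [6]. The new content of that theorem is their equivalence with a), together with the two realizations. We now give the remaining one.

### The quadratic realization in Theorem 3.1

Let $f=\|x\|^2$, and consider a tree whose leaves have at most $n$ right turns. We construct a system $Ax\le b$ in $\mathbb R^n$ such that

- Assumption 2.1 holds;
- its table is the leaf table of the tree;
- $Ae<0$ for some $e\in\mathbb R^n$.

The last property implies consistency. We use induction on the size of the tree. A single leaf is realized by the empty system.

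Otherwise, realize the left subtree by $(A^0,b^0)$ in $\mathbb R^n$, and the right subtree by $(A^1,b^1)$ in $\mathbb R^{n-1}$, with $A^1e^1<0$. Write $x=(u,\zeta)$ with $u\in\mathbb R^{n-1}$. After rotating the first system, we may assume that $A^0(0,1)<0$. Consider
$$A^0x\le b^0,\qquad \zeta\ge R,\qquad A^1u+\gamma(\zeta-R)\mathbf 1\le b^1. \tag{A.1}$$

Choose $\varepsilon>0$ with $A^0(\varepsilon e^1,1)<0$, and then $\gamma>0$ with $\varepsilon A^1e^1+\gamma\mathbf 1<0$. The vector $e=(\varepsilon e^1,1)$ has the third property for (A.1). Finally, take $R>0$ so large that both of the following hold:

i) every critical point of $(A^0,b^0)$ has $\zeta<R$ and satisfies the last block of (A.1) strictly;

ii) for every critical point $u$ of $(A^1,b^1)$, the point $(u,R)$ satisfies the first block strictly.

A point in i) keeps its active rows and multipliers, and it also violates $\zeta\ge R$. Its type therefore changes from $(v,j)$ to $(v+1,j)$.

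Now let $u$ be as in ii), with multiplier $\lambda$. The point $(u,R)$ satisfies the stationarity equation with multiplier $\lambda$ on the last block and $2R+\gamma\langle\mathbf 1,\lambda\rangle>0$ on $\zeta\ge R$. Its active rows remain linearly independent. Its type therefore changes from $(v,j)$ to $(v,j+1)$.

It remains to check that there are no other critical points. If $T$ discards $\zeta\ge R$, then (2.1) is solved by the point in i) that corresponds to the part of $T$ in the first block. If $T$ keeps $\zeta\ge R$, then (2.1) is solved by the point in ii) that corresponds to the part of $T$ in the last block. So (A.1) has the required table. ∎
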